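\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Ub}{\overline{\mathcal U}}
\newcommand{\VV}{\mathbb V}
\newcommand{\G}{\mathscr G}
\newcommand{\Gd}{\mathscr G^\dagger}
\newcommand{\Net}{\mathcal N_{m,n,N}}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Encoder--Decoder Neural Operators in Variation Space:\\ Approximation and Generalization from One Elementary Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation and generalization theorems of Yang and Shi for encoder--decoder two-layer networks between Hilbert spaces. Both follow from one inequality for the hyperbolic cosine of the supremum of an empirical process, which is proved by replacing the summands with linear functions one at a time. The argument needs no truncation, no bounded differences inequality, no Kahane--Khintchine inequality, and no quoted contraction theorem. It recovers both theorems in full, including the stated numerical constants. It also shows that the finite-sample term is of order $\sqrt{\log(2/\delta)/K}$, for every Lipschitz activation and simultaneously for all widths, encoding dimensions, and bases.
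\end{abstract}

\section{Introduction}

In operator learning, one estimates a map between function spaces from finitely many input--output pairs. Encoder--decoder methods such as DeepONet \cite{Lu} and PCA-Net \cite{PCA} keep $m$ coordinates of the input and $n$ coordinates of the output, and fit a neural network between them. Since $m$ and $n$ must grow with the required accuracy, useful error bounds must have constants that do not depend on them.

Yang and Shi \cite{YS} proved such bounds for targets in a variation space defined by vector measures. Their approximation theorem \cite[Theorem 3.1]{YS} states that width $N$ gives an $L^q$ error of order $N^{-1/2}$ in addition to the encoding errors. Their generalization theorem \cite[Theorem 4.1]{YS} builds on it. It states that, with probability $1-\delta$, least squares on $K$ samples adds a term of order $K^{-1/2}\log^{3/2}(12K/\delta)$ to the squared error. Bern\'a, Falc\'o and Mond\'ejar \cite{BFM} later obtained related dimension-free bounds for a greedy estimator with bounded inputs and a bounded activation.

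The proofs in \cite{YS} use two separate sets of tools. For approximation, a Marcinkiewicz--Zygmund inequality is derived from the Kahane--Khintchine inequality. For generalization, the input and the noise are truncated. Two empirical processes are then each treated by symmetrization, Maurer's vector-contraction theorem \cite{Maurer}, and McDiarmid's inequality. Finally, two truncation biases are estimated.

The present paper makes the following contributions.

\noindent\textbf{(1) One inequality for both theorems:}
Proposition~\ref{prop:key} replaces all of these tools. Its proof compares the expected maximum of an empirical process with that of a linear process, after adding an arbitrary function to both. Choosing this function to be supported at the origin turns the comparison of means into a comparison of exponential moments. Concentration of the supremum about its mean is therefore never needed, and neither is boundedness of the data.

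\noindent\textbf{(2) A stronger generalization bound:}
The same proof removes the factor $\log K$, lowers the power of $\log(1/\delta)$ from $3/2$ to $1/2$, and does not use homogeneity of the activation. It also allows the bases to be computed from the training sample.

Section~\ref{sec:setting} describes the setting and states the inequality. Sections~\ref{sec:approx} and~\ref{sec:gen} state the two theorems, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove them. The inequality is proved in Appendix~\ref{app}. No result of \cite{YS} is used.

\section{Networks, Variation Spaces, and a Comparison Inequality}\label{sec:setting}

All Hilbert spaces are real and separable. We write $\|\cdot\|$ for their norms and $B_{\mathcal H}$ for the closed unit ball of $\mathcal H$. Fix an input space $\U$ with a Borel probability measure $\rho$, and an output space $\V$. For a Hilbert-valued map $F$ on $\U$, put $\|F\|_{L^q_\rho}:=(\int\|F(u)\|^q\,\mathrm d\rho(u))^{1/q}$.

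Let $\Ub:=\mathbb R\oplus\U$ and $\bar u:=(1,u)$. The activation $\sigma:\mathbb R\to\mathbb R$ is $L_\sigma$-Lipschitz, and we exclude the trivial case $\sigma\equiv0$. Thus
\[
|\sigma(\ip{\bar u}{h})|\le w(u):=|\sigma(0)|+L_\sigma\|\bar u\|,
\qquad h\in B_{\Ub}.
\]

\subsection{Encoder--Decoder Networks}

Choose orthonormal bases of $\U$ and $\V$. Let $\U_m$ and $\V_n$ be the spans of their first $m$ and $n$ elements, with orthogonal projections $P_m^\U$ and $P_n^\V$. Define
\[
\Net(B):=\Bigl\{u\mapsto\sum_{j=1}^N\sigma(\ip{\bar u}{h_j})\,b_j\;:\;
h_j\in\mathbb R\oplus\U_m,\ \|h_j\|\le1,\ b_j\in\V_n,\ \sum_{j=1}^N\|b_j\|\le B\Bigr\}.
\]
In coordinates, these are exactly the operators $D_n^\V\circ g\circ E_m^\U$ with $g\in\G_{m,n,N}(B)$ considered in \cite{YS}.

\subsection{The Variation Space}

\begin{definition}[Variation space \cite{YS}]
A map $F:\U\to\V$ belongs to $\VV=\VV(\U;\V)$ if
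\[
F(u)=\int_{B_{\Ub}}\sigma(\ip{\bar u}{h})\,\mathrm d\Lambda(h),\qquad u\in\U,
\]
for a $\V$-valued Borel measure $\Lambda$ of finite total variation $\|\Lambda\|_{\rm TV}$. The infimum of $\|\Lambda\|_{\rm TV}$ over such measures is denoted by $\|F\|_\VV$.
\end{definition}

By separability, the weak and norm topologies give the same Borel sets. It is immediate from the definition that $\|\cdot\|_\VV$ is homogeneous and subadditive, that $\|P_n^\V F\|_\VV\le\|F\|_\VV$, that $\|\G\|_\VV\le B$ for $\G\in\Net(B)$, and that
\begin{equation}\label{eq:basic}
\|F(u)\|\le\|F\|_\VV\,w(u),\qquad
\|F(u)-F(u')\|\le L_\sigma\|F\|_\VV\|u-u'\|.
\end{equation}
Moreover, whenever $Q>\|F\|_\VV$, there is a probability measure $\pi$ on $B_{\Ub}\times B_\V$ with
\begin{equation}\label{eq:mix}
F(u)=Q\int\sigma(\ip{\bar u}{h})\,b\,\mathrm d\pi(h,b),\qquad u\in\U.
\end{equation}
To see this, take a representing measure with $\|\Lambda\|_{\rm TV}\le Q$. The Radon--Nikodym theorem for Hilbert-valued measures \cite{DU} gives $\mathrm d\Lambda=\beta\,\mathrm d|\Lambda|$ with $\|\beta\|=1$ almost everywhere. Draw $h$ from $|\Lambda|/\|\Lambda\|_{\rm TV}$ and set $b=\|\Lambda\|_{\rm TV}\,\beta(h)/Q$. If $\Lambda=0$, take $h=0$ and $b=0$.

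\subsection{The Comparison Inequality}

\begin{proposition}[Comparison inequality]\label{prop:key}
Let $T$ be a subset of a Hilbert space $\mathcal H$ with $0\in T\subset rB_{\mathcal H}$. Let $z,z_1,\dots,z_K$ be i.i.d.\ in a measurable space $\mathcal Z$. Let $f_t:\mathcal Z\to\mathbb R$ $(t\in T)$, $x_1,\dots,x_d:\mathcal Z\to\mathcal H$ and $M:\mathcal Z\to[0,\infty)$ be measurable, with $\E M(z)<\infty$. Suppose that, pointwise on $\mathcal Z$ and for all $s,t\in T$,
\begin{equation}\label{eq:hyp}
f_0=0,\qquad |f_t-f_s|\le\sum_{i=1}^d|\ip{x_i}{t-s}|,\qquad \max_i\|x_i\|\le M.
\end{equation}
Then $Z:=\sup_{t\in T}\sum_{k=1}^K\bigl(f_t(z_k)-\E f_t(z)\bigr)$ is a nonnegative random variable, and
\[
\E\cosh(\lambda Z)\le\bigl(\E\cosh(2rd\lambda M(z))\bigr)^K,\qquad\lambda>0.
\]
\end{proposition}

The proof is given in Appendix~\ref{app}.

\noindent\textbf{Relation to known inequalities.}
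Each ingredient of that proof has antecedents. Replacing one summand at a time is the method of Meir and Zhang \cite{MZ} and Maurer \cite{Maurer}. We apply it directly to the centered summands, so that one computation does the work of both symmetrization and contraction. Contraction inside a convex function is due to Ledoux and Talagrand \cite[Theorem 4.12]{LT} in the scalar case, and Lei, Yang, Ying and Zhou \cite[Theorem E.1]{Lei} give a vector version for Rademacher processes. Passing from comparisons with additive constants to comparisons of convex functions is a device from the Gaussian theory; see Vitale \cite{Vitale}. The use of the hyperbolic cosine of a norm comes from Pinelis \cite{Pinelis}. Our contribution is to combine these ideas so that a half-page argument suffices for both theorems.

\section{Approximation in Variation Space}\label{sec:approx}

For a target $\Gd\in\VV$, write $R:=\|\Gd\|_\VV$. Set $\bar M_q:=(\int\|\bar u\|^q\,\mathrm d\rho(u))^{1/q}$.

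\begin{theorem}[Approximation by networks of width $N$]\label{thm:approx}
Let $2\le q<\infty$, assume $\bar M_q<\infty$, and put $C_q:=2\sqrt q$. For all $\Gd\in\VV$ and $m,n,N\ge1$, some $\G\in\Net(R)$ satisfies
\[
\|\Gd-\G\|_{L^q_\rho}\le
L_\sigma R\,\|I-P_m^\U\|_{L^q_\rho}
+\|(I-P_n^\V)\Gd\|_{L^q_\rho}
+\frac{C_q(|\sigma(0)|+L_\sigma\bar M_q)R}{\sqrt N}.
\]
\end{theorem}

This is \cite[Theorem 3.1]{YS}, with an explicit value of $C_q$.

\section{Generalization in Variation Space}\label{sec:gen}

Let $(u_k,v_k)_{k=1}^K$ be independent copies of a pair $(u,v)$ with
\[
u\sim\rho,\qquad v=\Gd(u)+\varepsilon,\qquad\E[\varepsilon\mid u]=0,\qquad\Gd\in\VV.
\]

\begin{assumption}[Sub-Gaussian tails]\label{assump}
For some $C_u,C_\varepsilon>0$ and all $y\ge0$,
\[
\mathbb P\{\|\bar u\|>y\}\le2e^{-y^2/C_u^2},\qquad
\mathbb P\{\|\varepsilon\|>y\}\le2e^{-y^2/C_\varepsilon^2}.
\]
\end{assumption}

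An empirical risk minimizer is any
\[
\widehat\G\in\operatorname*{arg\,min}_{\G\in\Net(B)}\ \sum_{k=1}^K\|\G(u_k)-v_k\|^2.
\]
Using the encoded responses $P_n^\V v_k$ instead of $v_k$ changes the objective by a quantity independent of $\G$. Hence this is the estimator of \cite{YS}.

\begin{theorem}[Generalization of constrained least squares]\label{thm:gen}
Under Assumption~\ref{assump}, fix $B>0$, $K\ge1$ and $\delta\in(0,1)$, and set
\[
\Gamma:=(B+R)(|\sigma(0)|+L_\sigma C_u),\qquad \kappa:=\Gamma^2+2\Gamma C_\varepsilon.
\]
With probability at least $1-\delta$, the following statements hold simultaneously for all $m,n,N\ge1$, all orthonormal bases, and all empirical risk minimizers $\widehat\G$.
\begin{enumerate}[(1)]
\item We have
\[
\|\widehat\G-\Gd\|_{L^2_\rho}^2\le\inf_{\G\in\Net(B)}\|\G-\Gd\|_{L^2_\rho}^2
+128\,\kappa\sqrt{\frac{\log(2/\delta)}{K}}.
\]
\item If $\sigma(0)=0$ and $B\ge R$, then, with $L_{K,\delta}:=\log(12K/\delta)$,
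\begin{align*}
\|\widehat\G-\Gd\|_{L^2_\rho}^2\le{}&
2L_\sigma^2R^2\|I-P_m^\U\|_{L^2_\rho}^2
+\|(I-P_n^\V)\Gd\|_{L^2_\rho}^2
+\frac{4C_2^2C_u^2L_\sigma^2R^2}{N}\\
&+\bigl[32L_\sigma^2(B+R)^2C_u^2+64L_\sigma(B+R)C_uC_\varepsilon\bigr]\frac{L_{K,\delta}^{3/2}}{\sqrt K}.
\end{align*}
Here $C_2$ may be any constant for which Theorem~\ref{thm:approx} holds with $q=2$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with the original theorem.}
A positively homogeneous activation vanishes at zero. Part (2) therefore contains \cite[Theorem 4.1]{YS}, which has $61$ and $66$ in place of $32$ and $64$. That theorem requires the bases to be independent of the training sample. Here the exceptional event does not involve the bases, so they may, for example, be the principal components of that sample. The encoding terms are then the population errors of the realized bases.

\noindent\textbf{Comparison with other methods for unbounded data.}
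Truncation can also be avoided by using the sub-exponential analogue of McDiarmid's inequality due to Maurer and Pontil \cite[Theorem 3.2]{MP}, which is proved by the entropy method. That route still needs symmetrization and a contraction theorem to bound the mean of the supremum. Another route combines symmetrization, the convex contraction theorem of \cite{Lei}, and a moment inequality for Hilbert-valued sums. Appendix~\ref{app} replaces either combination, including the proofs of the quoted results.

\section{Proof of Theorem~\ref{thm:approx}}\label{sec:proof1}

As in \cite{YS}, we use Maurey's sampling method \cite{Pisier,Barron}. Fix $Q>R$ and represent $\Gd$ by \eqref{eq:mix}. Draw $(h_j,b_j)_{j=1}^N$ independently from $\pi$, and put
\[
F_N(u):=\frac QN\sum_{j=1}^N\sigma(\ip{\bar u}{h_j})\,b_j.
\]
For fixed $u$, apply Proposition~\ref{prop:key} to these $N$ samples with
\[
T=B_\V,\quad r=d=1,\quad x_1(h,b)=\sigma(\ip{\bar u}{h})b,\quad f_t=\ip{x_1}{t},\quad M=w(u).
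\]
Then $Z=\frac NQ\|F_N(u)-\Gd(u)\|$. Since $\cosh y\le e^{y^2/2}$, we obtain $\E\cosh(\lambda Z)\le e^{2N\lambda^2w(u)^2}$. Now take $\lambda=\sqrt q/(2w(u)\sqrt N)$ and use $y^q\le(q/e)^qe^y\le2(q/e)^q\cosh y$ for $y\ge0$. This gives
\[
\E Z^q\le2\Bigl(\frac{q}{e\lambda}\Bigr)^qe^{q/2}
=2e^{-q/2}\bigl(2w(u)\sqrt{qN}\bigr)^q\le\bigl(C_qw(u)\sqrt N\bigr)^q.
\]
Use this bound at the point $P_m^\U u$, where $w(P_m^\U u)\le w(u)$, and integrate against $\rho$. By Tonelli's theorem, some realization satisfies
\begin{equation}\label{eq:sampling}
\|(\Gd-F_N)\circ P_m^\U\|_{L^q_\rho}\le\frac{C_q(|\sigma(0)|+L_\sigma\bar M_q)Q}{\sqrt N}.
\end{equation}
The operator $\G:=P_n^\V\circ F_N\circ P_m^\U$ lies in $\Net(Q)$, and
\[
\Gd-\G=P_n^\V(\Gd-\Gd\circ P_m^\U)+(I-P_n^\V)\Gd+P_n^\V(\Gd-F_N)\circ P_m^\U.
\]
Bounding the first term by \eqref{eq:basic} and the last by \eqref{eq:sampling} proves the assertion with $Q$ in place of $R$.

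Finally, let $Q\downarrow R$. The network parameters stay bounded in a finite-dimensional space, so along a subsequence the networks converge pointwise to an element of $\Net(R)$. Fatou's lemma gives the required bound for this limit. \qed

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:proof2}

Set $Q:=B+R$, $z:=(u,\varepsilon)$ and $z_k:=(u_k,v_k-\Gd(u_k))$. Define
\[
W:=Qw(u),\qquad M(z):=W(W+2\|\varepsilon\|).
\]
Integrating the tails in Assumption~\ref{assump} gives $\E\|\bar u\|^{2j}\le2\cdot j!\,C_u^{2j}$ and $\E\|\varepsilon\|^{2j}\le2\cdot j!\,C_\varepsilon^{2j}$ for integers $j\ge1$. By the Cauchy--Schwarz and Minkowski inequalities,
\begin{equation}\label{eq:moments}
\E M^j\le\|W\|_{L^{2j}}^j\bigl(\|W\|_{L^{2j}}+2\|\varepsilon\|_{L^{2j}}\bigr)^j\le2\cdot j!\,\kappa^j.
\end{equation}

\noindent\textbf{Reduction to one process.}
Write
\[
\Delta(f):=\sum_{k=1}^K\bigl(f(z_k)-\E f(z)\bigr),\qquad
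\ell_F(z):=\|F(u)\|^2-2\ip{F(u)}{\varepsilon}.
\]
Following \cite{YS}, we expand the loss over pairs of neurons, but we keep its two terms together. For $t=(h,h',b,c)$ in $T:=B_{\Ub}\times B_{\Ub}\times B_\V\times[-1,1]$, let
\[
f_t(z):=Q\sigma(\ip{\bar u}{h})\bigl(cQ\sigma(\ip{\bar u}{h'})-2\ip{\varepsilon}{b}\bigr),
\qquad Z:=\sup_{t\in T}\Delta(f_t).
\]
We have $|f_t|\le M$. Negating $(b,c)$ negates $f_t$, so $|\Delta(f_t)|\le Z$. If $\|F\|_\VV<Q$, then \eqref{eq:mix} gives
\[
\ell_F=\iint f_{(h,h',b,\ip{b}{b'})}\,\mathrm d\pi(h,b)\,\mathrm d\pi(h',b'),
\]
and hence $|\Delta(\ell_F)|\le Z$ by Fubini's theorem. The same bound holds when $\|F\|_\VV=Q$, by applying it to $sF$ and letting $s\uparrow1$.

For $\G\in\Net(B)$ and $F=\G-\Gd$, we have
\[
\|F\|_\VV\le Q,\qquad \|\G(u)-v\|^2=\ell_F(z)+\|\varepsilon\|^2,\qquad \E\ell_F(z)=\|F\|_{L^2_\rho}^2.
\]
Put $\widehat F=\widehat\G-\Gd$. Since $\widehat\G$ minimizes the empirical risk,
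\begin{equation}\label{eq:erm}
\|\widehat F\|_{L^2_\rho}^2
\le\frac1K\sum_{k=1}^K\ell_{\widehat F}(z_k)+\frac ZK
\le\frac1K\sum_{k=1}^K\ell_{F}(z_k)+\frac ZK
\le\|F\|_{L^2_\rho}^2+\frac{2Z}{K}.
\end{equation}
The variable $Z$ does not depend on $m$, $n$, $N$, or the bases.

\noindent\textbf{Proof of (1).}
The set $T$ lies in the ball of radius $2$ of $\Ub\oplus\Ub\oplus\V\oplus\mathbb R$, and $f_0=0$. Changing the four components of $t$ one at a time verifies the increment bound in \eqref{eq:hyp} with
\begin{align*}
x_1&=\bigl(QL_\sigma(W+2\|\varepsilon\|)\bar u,\,0,\,0,\,0\bigr),&
x_2&=(0,\,QL_\sigma W\bar u,\,0,\,0),\\
x_3&=(0,\,0,\,2W\varepsilon,\,0),&
x_4&=(0,\,0,\,0,\,W^2).
\end{align*}
Each $x_i$ has norm at most $M$, because $QL_\sigma\|\bar u\|\le W$. Thus Proposition~\ref{prop:key} applies with $2rd=16$.

Let $\theta:=\sqrt{\log(2/\delta)/K}$. If $\theta>1$, then (1) holds for every sample, since $\|\widehat F\|_{L^2_\rho}^2\le\E W^2\le2\kappa$ by \eqref{eq:basic} and \eqref{eq:moments}. If $\theta\le1$, take $\lambda=\theta/(32\kappa)$. Expanding the hyperbolic cosine and using \eqref{eq:moments}, we find
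\[
\E\cosh(16\lambda M)\le1+2\sum_{j\ge1}(\theta/2)^{2j}\le1+\theta^2.
\]
Hence $\E e^{\lambda Z}\le2\,\E\cosh(\lambda Z)\le2e^{K\theta^2}$, and Markov's inequality yields
\[
\mathbb P\{Z>64\kappa K\theta\}\le2e^{K\theta^2-2K\theta^2}=\delta.
\]
Together with \eqref{eq:erm}, this proves (1).

\noindent\textbf{Proof of (2).}
As in \cite{YS}, apply Theorem~\ref{thm:approx} with $q=2$ to $P_n^\V\Gd$, whose variation norm is at most $R\le B$. We obtain $\G\in\Net(B)$ with
\[
\|\G-P_n^\V\Gd\|_{L^2_\rho}^2
\le L_\sigma^2R^2\Bigl(\|I-P_m^\U\|_{L^2_\rho}+\frac{C_2\bar M_2}{\sqrt N}\Bigr)^2
\le2L_\sigma^2R^2\|I-P_m^\U\|_{L^2_\rho}^2+\frac{4C_2^2C_u^2L_\sigma^2R^2}{N},
\]
where we used $\bar M_2^2\le2C_u^2$. By orthogonality, $\|\G-\Gd\|_{L^2_\rho}^2$ equals the left-hand side plus $\|(I-P_n^\V)\Gd\|_{L^2_\rho}^2$. This bounds the infimum in (1) by the first three terms of (2).

For the last term, the arithmetic--geometric mean inequality gives
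\[
L_{K,\delta}^3\ge\bigl(\log\tfrac2\delta+\tfrac12\log6+\tfrac12\log6\bigr)^3
\ge\tfrac{27}{4}(\log6)^2\log\tfrac2\delta\ge16\log\tfrac2\delta.
\]
Therefore $128\kappa\sqrt{\log(2/\delta)}\le(32\Gamma^2+64\Gamma C_\varepsilon)L_{K,\delta}^{3/2}$. Since $\sigma(0)=0$, we have $\Gamma=L_\sigma(B+R)C_u$, and (2) follows. \qed

\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app}

Put $\mu(t):=\E f_t(z)$, $X(t):=f_t(z)-\mu(t)$ and $X_k(t):=f_t(z_k)-\mu(t)$. By \eqref{eq:hyp}, these functions are continuous on the separable set $T$ and vanish at $0$. Thus $Z$ is an increasing limit of maxima over finite subsets containing $0$. By monotone convergence, we may assume that $T$ is finite.

Let $\eta$ be a uniform random sign and let $J$ be uniform on $\{1,\dots,d\}$, with $z,\eta,J$ independent. The vector $Y:=2d\,\eta\,x_J(z)$ is symmetric, and \eqref{eq:hyp} gives
\begin{equation}\label{eq:Y}
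\|Y\|\le2dM(z),\qquad 2|f_t(z)-f_s(z)|\le\E_{\eta,J}|\ip{Y}{t-s}|.
\end{equation}

\noindent\textbf{Replacing the summands.}
Let $A:T\to\mathbb R$ be arbitrary. Let $\tau=\tau(z)$ be the first maximizer of $A+X$ in a fixed ordering of $T$, and let $\tau'$ be a copy of $\tau$ independent of $(z,\eta,J)$. Then $\E A(\tau)=\E A(\tau')$ and $\E\mu(\tau)=\E\mu(\tau')=\E f_{\tau'}(z)$. Consequently,
\begin{align*}
2\,\E\max_t\,[A(t)+X(t)]
&=\E\bigl[A(\tau)+A(\tau')+2(f_\tau(z)-f_{\tau'}(z))\bigr]\\
&\le\E\bigl[A(\tau)+A(\tau')+|\ip{Y}{\tau-\tau'}|\bigr]\\
&\le\E\max_t\,[A(t)+\ip Yt]+\E\max_t\,[A(t)-\ip Yt]\\
&=2\,\E\max_t\,[A(t)+\ip Yt].
\end{align*}
The second line is \eqref{eq:Y}, applied conditionally on $(z,\tau')$. The third holds pointwise for either sign of $\ip{Y}{\tau-\tau'}$, and the fourth uses the symmetry of $Y$.

Let $Y_1,\dots,Y_K$ be independent copies of $Y$, independent of the sample, and put $S:=\sum_kY_k$. For $k=1,\dots,K$ in turn, condition on all summands other than $X_k$, absorb them into $A$, and replace $X_k(t)$ by $\ip{Y_k}{t}$. For every $A$, this gives
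\begin{equation}\label{eq:offset}
\E\max_t\Bigl[A(t)+\sum_{k=1}^KX_k(t)\Bigr]\le\E\max_t\,[A(t)+\ip St].
\end{equation}

\noindent\textbf{Choosing the additive function.}
For $a\ge0$, take $A(0)=a$ and $A(t)=0$ otherwise. Both processes vanish at $0$, so \eqref{eq:offset} implies $\E\max(a,Z)\le\E\max(a,r\|S\|)$. Equivalently,
\[
\E(Z-a)_+\le\E(r\|S\|-a)_+,\qquad a\ge0.
\]
For $y\ge0$, Taylor's formula reads $\cosh(\lambda y)=1+\lambda^2\int_0^\infty(y-a)_+\cosh(\lambda a)\,\mathrm da$. Integrating over $a$ therefore gives
\begin{equation}\label{eq:cosh}
\E\cosh(\lambda Z)\le\E\cosh\|r\lambda S\|.
\end{equation}

\noindent\textbf{Bounding the linear process.}
For $x,y\in\mathcal H$, put $\alpha=\|x\|^2+\|y\|^2$. The function $\cosh\sqrt{\,\cdot\,}$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence $p\mapsto\cosh\sqrt{\alpha+p}+\cosh\sqrt{\alpha-p}$ is even and convex on $[-\alpha,\alpha]$, and so is nondecreasing in $|p|$. Comparing $p=2\ip xy$ with $p=2\|x\|\|y\|$ shows that
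\[
\tfrac12\bigl(\cosh\|x+y\|+\cosh\|x-y\|\bigr)\le\cosh\|x\|\,\cosh\|y\|.
\]
The $Y_k$ are independent and symmetric, so $K$ applications of this inequality give
\[
\E\cosh\|r\lambda S\|\le\bigl(\E\cosh\|r\lambda Y\|\bigr)^K\le\bigl(\E\cosh(2rd\lambda M(z))\bigr)^K.
\]
Combining this with \eqref{eq:cosh} finishes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{BFM} P.~M. Bern\'a, A.~Falc\'o, and D.~Mond\'ejar. Resolution-consistent greedy neural approximation on infinite-dimensional spaces. arXiv:2608.20812, 2026.
\bibitem{PCA} K.~Bhattacharya, B.~Hosseini, N.~B. Kovachki, and A.~M. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.}, 7:121--157, 2021.
\bibitem{DU} J.~Diestel and J.~J. Uhl, Jr. \emph{Vector Measures}. American Mathematical Society, 1977.
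\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lei} Y.~Lei, T.~Yang, Y.~Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. arXiv:2302.12383, 2023.
\bibitem{Lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang, and G.~E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3:218--229, 2021.
\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
\bibitem{MP} A.~Maurer and M.~Pontil. Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304, 2021.
\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.
\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.
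\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Vitale} R.~A. Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.}, 128:3043--3046, 2000.
\bibitem{YS} J.-Q. Yang and L.~Shi. Variation spaces for encoder--decoder neural operators: approximation and generalization. arXiv:2606.01244, 2026.
\end{thebibliography}

\end{document}
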